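# RootHAC: Approximate Average-Linkage Clustering in Õ(√log n) Rounds per Scale with Strongly Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for $(1+\epsilon)$-approximate average-linkage hierarchical agglomerative clustering (HAC) in the massively parallel computation model. For constants $\epsilon,\delta>0$, it uses $O(n^\delta)$ memory per machine and near-linear total memory. On any graph with weights in $(0,1]$, it computes the dendrogram down to similarity $t$ in $O(\log(2/t)\sqrt{\log n}\,(\log\log n)^2)$ rounds. This is sublogarithmic for $t\ge 1/\mathrm{polylog}\,n$, and it gives the entire dendrogram in $\tilde O(\log^{3/2}n)$ rounds when the aspect ratio is polynomial. The best previous bounds we know are $O(\log(2/t)\log^2 n)$ and $O(\log^3 n)$. If both the maximum degree and $1/t$ are polylogarithmic, $O((\log\log n)^4)$ rounds suffice.

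Each of the two main factors meets a known barrier. For $\epsilon\le1/5$ and constant $t$, the problem is at least as hard as bipartite maximal matching, whose best known bound is $\tilde O(\sqrt{\log n})$ rounds. For $t\ge1/n$, the 1-vs-2-cycle conjecture implies that $\Omega(\log(1/t))$ rounds are necessary.

## 1 Introduction

Average-linkage HAC starts from singleton clusters and repeatedly merges the two clusters with the highest average edge weight between them. Computing its output exactly is P-complete [10], so parallel algorithms solve a relaxed problem. A *$(1+\epsilon)$-approximate* algorithm may merge any pair whose similarity is within a factor $1+\epsilon$ of the current maximum. This version can be solved in near-linear time [9], and the ParHAC algorithm solves it in polylogarithmic depth [10].

For graphs spread over many machines, the main cost is the number of communication rounds. Dhulipala, Lee, Łącki and Mirrokni [11] introduced TeraHAC, which partitions the graph, merges inside each part, and stops once the similarities fall to a threshold $t$. With $t$ between $0.01$ and $0.05$, it clusters graphs of up to eight trillion edges in a small number of rounds. No nontrivial bound on this number is proved in [11]. The authors ask for one, and more broadly whether a quality guarantee is compatible with very few rounds.

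The natural setting for this question is massively parallel computation (MPC) [17] with *strongly sublinear* memory, in which no machine can hold even the vertex set. Implemented in this model, ParHAC takes $O(\log^2 n)$ rounds per similarity scale and $O(\log^3 n)$ rounds overall. We are not aware of a previous $o(\log n)$-round algorithm for general graphs, even for constant $t$.

### 1.1 Our Contribution

We give such an algorithm, which we call RootHAC. Throughout the paper, $\epsilon\in(0,1]$ and $\delta\in(0,1)$ are constants.

**Theorem 1.** *Let $G$ have $n$ vertices, $m$ edges, maximum degree $\Delta$ and weights in $(0,1]$, and let $t\in(0,1)$. With high probability, RootHAC computes a $(1+\epsilon)$-approximate average-linkage merge sequence down to $t$ in*
$$O\Big(\log(2/t)\cdot\min\big\{\sqrt{\log n},\ \log(2\Delta/t)\big\}\cdot(\log\log n)^2\Big)$$
*MPC rounds, with $O(n^\delta)$ words per machine and $O((m+n)\log n)$ words in total.*

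| Setting | ParHAC [10] | Theorem 1 |
|---|---|---|
| Constant $t$ | $O(\log^2 n)$ | $O(\sqrt{\log n}\,(\log\log n)^2)$ |
| $\Delta,\,1/t\le\mathrm{polylog}\,n$ | $O(\log^2 n\log\log n)$ | $O((\log\log n)^4)$ |
| Entire dendrogram, weights $\ge n^{-O(1)}$ | $O(\log^3 n)$ | $O(\log^{3/2}n\,(\log\log n)^2)$ |

The ParHAC column counts its inner rounds, each of which takes $O(1)$ MPC rounds. The last row follows by choosing $t=n^{-O(1)}$ below every possible positive similarity.

Section 5 gives two reductions. The first shows that, for $\epsilon\le1/5$, clustering down to $t=2^{-O(k)}$ solves $k$ consecutive bipartite maximal matching problems, each posed on the vertices left free by the earlier ones. The best known bound for one such problem is $\tilde O(\sqrt{\log n})$ rounds [14], and improving it is a central open problem in MPC [12]. The second reduction shows that the factor $\log(1/t)$ is necessary for $t\ge1/n$ under the 1-vs-2-cycle conjecture. We do not prove a lower bound for the product of the two factors. Also, RootHAC is a new algorithm, and our bounds do not apply to TeraHAC itself.

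**The obstacle.** Sublogarithmic matching algorithms [14, 22] sample a graph of degree $2^{O(T)}$, collect its balls of radius $O(T)$, and simulate $T\approx\sqrt{\log n}$ steps locally. Each step has its own independent sample of edges. In HAC, however, merged vertices stay in the graph. A cluster built along sampled edges for $T$ steps can have diameter $2^{\Omega(T)}$ in the sample, so it need not fit in a ball.

Sampling *vertices* avoids this problem. At a single scale, clusters are near-cliques, and an induced subgraph keeps all their internal edges. But then the sample is fixed in advance, and the later steps depend on it.

**Our approach.** We hash the vertices into groups, and in each step we pair up the groups at random and unite them. After $T$ steps a group is only $2^T$ times larger, so the whole process runs inside sparse induced subgraphs. Each pairing nevertheless supplies fresh randomness. Progress could stall if the remaining neighbors of a cluster became concentrated in a few groups. We show that random pairing removes such concentration quickly enough, by tracking an $\ell_2$ potential together with the usual edge count (Lemma 5).

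A separate procedure lets a large cluster absorb many much smaller ones (Lemma 7). Both procedures work on unweighted graphs and only promise to lower edge densities by a constant factor. Section 4 shows that $O(\log\log n)$ repetitions turn this into progress on the true similarities.

### 1.2 Further Related Work

Affinity clustering [2] and SCC [21] can be run in few rounds but do not approximate HAC in the above sense. RAC [23] is exact and can take linearly many rounds. Exact average linkage is CC-hard even on trees [3], and low-dimensional variants of approximate HAC are in NC [4].

We use several earlier ideas. The division into scales, and the rule that a cluster may absorb a small fraction of its size at once, come from ParHAC [10]. Our basic step combines them with random proposals as in [16]. Graph exponentiation is due to Lenzen and Wattenhofer [19], and its combination with sparsification to Ghaffari and Uitto [14] and Onak [22]. Lemma 7 follows that pattern, which has also been applied to allocation problems [18]. Random vertex partitioning was used to compress rounds by Czumaj et al. [8], and later in [5], with near-linear memory per machine. The small diameter of near-cliques is exploited for correlation clustering in [6]. Spending the memory freed by earlier phases on later ones follows [1]. To our knowledge, the random pairing process and its analysis are new.

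## 2 Preliminaries

Logarithms are base 2, and $x_+=\max(x,0)$. Hidden constants may depend on $\epsilon$ and $\delta$, and $n$ is sufficiently large. "With high probability" (whp) means with probability $1-n^{-c}$ for any desired constant $c$. We fix
$$\alpha=\epsilon/100,\qquad \beta=\alpha/2,\qquad \eta=\alpha/200,\qquad \kappa=\beta/96 .$$

**Clusterings.** The input is $G=(V,E,w)$, with $w=0$ on non-edges. The *size* $|X|$ of a cluster is its number of input vertices. The similarity of two clusters is $s(X,Y)=\sum_{x\in X,y\in Y}w(xy)/(|X||Y|)$. A merge is *$(1+\epsilon)$-approximate* if its similarity is at least $1/(1+\epsilon)$ times the current maximum. A *$(1+\epsilon)$-approximate merge sequence down to $t$* consists of such merges and ends with all similarities at most $t$. An algorithm outputs the sequence and the final cluster of each vertex.

A *pair function* $f$ on a clustering $\mathcal P$ gives a nonnegative value to each unordered pair of distinct clusters. We write $\|f\|$ for the sum of its values, and $\deg_f(X)=\sum_Yf(X,Y)$. Suppose that $\mathcal P'$ is obtained from $\mathcal P$ by merges. For $A\in\mathcal P$ contained in $X\in\mathcal P'$, the *share* of $A$ is $\sigma_A=|A|/|X|$. The *average* of $f$ on $\mathcal P'$ is
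$$\bar f(X,Y)=\sum_{A\subseteq X,\ B\subseteq Y}\sigma_A\sigma_B\,f(A,B).$$
We say that $(X,Y)$ *contains* the pairs $(A,B)$ in this sum. Averaging is transitive, and $s$ is the average of $w$.

**Lemma 1.** *We have*

*(a) $\max\bar f\le\max f$;*

*(b) $\|\bar f\|\le\|f\|-\frac12\sum_A(1-\sigma_A)\deg_f(A)$;*

*(c) $(\bar f-\theta)_+\le\overline{(f-\theta)_+}$ for every $\theta$.*

*Proof.* Each value of $\bar f$ is a convex combination of values of $f$, which gives (a) and (c). The pair $(A,B)$ contributes at most $\sigma_A\sigma_Bf(A,B)$ to $\|\bar f\|$. Since $1-\sigma_A\sigma_B\ge\frac12(1-\sigma_A)+\frac12(1-\sigma_B)$, we get (b). ∎

**Definition 1.** Let $\Gamma$ be an unweighted graph with $|\Gamma|$ edges, whose vertices are the clusters of some clustering. We call these clusters *atoms*. The *density* $d_\Gamma(X,Y)$ of two disjoint unions of atoms is the average of the indicator function of the edges of $\Gamma$. A merge is *$\Gamma$-dense* if its density is at least $1-\alpha$. A pair of clusters is *$\Gamma$-tight* if its density exceeds $1-\eta$.

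**The model.** Each machine stores, sends and receives $O(n^\delta)$ words per round. A word holds an identifier or a real number, and arithmetic is exact. Sorting, prefix sums and aggregation by key take $O(1)$ rounds and linear total memory [15]. In particular, so does contracting a given clustering. We use graph exponentiation in the following standard form.

**Lemma 2 ([19, 14]).** *Consider a directed graph with $N$ nodes and out-degree at most $D\ge2$, in which each node stores $D^{O(R)}$ words. There is a constant $C_0$ such that, if $D^{C_0R}\le n^\delta$, every node can learn the data of all nodes reachable from it by at most $R$ arcs in $O(1+\log R)$ rounds and $O(ND^{C_0R})$ total memory.*

In each iteration, a node requests the current balls of all nodes in its own ball. The requests are served by sorting and copying, so no bound on in-degrees is needed.

## 3 Local Merging Procedures

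In this section $K$ is a power of two satisfying
$$K\ge\log^3n\qquad\text{and}\qquad K^{C\log K}\le n^\delta,\tag{1}$$
where $C$ is a sufficiently large constant. Given unweighted graphs with at most $M$ edges, our goal is to perform dense merges that leave $O(M/K)$ tight pairs. We call a procedure *fast* if it takes $O(\log\log n)$ rounds and $O(m+n+MK^{C\log K})$ total memory.

### 3.1 A Single Step

Order the clusters by size, breaking ties by identifier, and denote this order by $\prec$. For a pair function $\varphi$ and $Y\prec B$, let
$$\ell_\varphi(Y,B)=\deg_\varphi(Y)+\frac{|Y|}{|B|}\deg_\varphi(B).$$

> **Algorithm 1: Step$(\varphi)$**
> 1. Each cluster independently becomes a *center* or a *satellite*, with probability $1/2$ each.
> 2. Each satellite $Y$ makes at most one proposal. It chooses each $B\succ Y$ with $\varphi(Y,B)>0$ with probability $\frac\beta2\,\varphi(Y,B)/\ell_\varphi(Y,B)$.
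> 3. Each center $B$ sorts its proposers by $\prec$. If all but the last have total size at most $\beta|B|$, it merges with all of them in this order. Otherwise it does nothing.

The probabilities in line 2 sum to at most $\beta/2$. One step takes $O(1)$ MPC rounds.

**Lemma 3.** *(a) Each merge of* Step$(\varphi)$ *joins a satellite $Y$ to a cluster $B'\supseteq B$, where $B$ is a center, $\varphi(Y,B)>0$ and $|B'|\le(1+\beta)|B|$. The cluster finally formed around $B$ has size at most $3|B|$.*

*(b) For every pair function $\psi$,*
$$\mathbb E\big[\|\psi\|-\|\bar\psi\|\big]\ \ge\ \kappa\sum_{Y\prec B,\ \varphi(Y,B)>0}\varphi(Y,B)\,\frac{\ell_\psi(Y,B)}{\ell_\varphi(Y,B)}.$$

*(c) If $\varphi=(s-\theta)_+$, then all merges have similarity at least $\theta/(1+\beta)$, and the expected new value of $\|(s-\theta)_+\|$ is at most $(1-\kappa)\|\varphi\|$.*

*Proof.* Part (a) follows from line 3, since the last proposer is no larger than $B$.

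For (b), condition on $Y$ being a satellite that proposes to a center $B$. The other proposers of $B$ have expected total size at most
$$\sum_{Y'}|Y'|\cdot\frac\beta2\cdot\frac{\varphi(Y',B)}{(|Y'|/|B|)\deg_\varphi(B)}\le\frac\beta2|B|.$$
By Markov's inequality, $B$ accepts with probability at least $1/2$. Hence $Y$ joins $B$ with probability at least $\frac{\beta}{16}\varphi(Y,B)/\ell_\varphi(Y,B)$.

A satellite that joins a center has share at most $1/2$. A center $B$ has $1-\sigma_B\ge\sum_Y|Y|/(3|B|)$, where $Y$ ranges over the satellites that join it. By Lemma 1(b),
$$\|\psi\|-\|\bar\psi\|\ge\frac16\sum_{Y\text{ joins }B}\ell_\psi(Y,B).$$
Taking expectations proves (b). Part (c) follows from (a), from (b) with $\psi=\varphi$, and from Lemma 1(c). ∎

The next lemma shows that $T$ steps have locality $O(T)$, even though clusters may grow exponentially.

**Lemma 4.** *Let $F$ be a graph on atoms, each of which stores some data, including its size and its $F$-edges. Consider $T$ successive calls of* Step*. Suppose that in each call $\varphi(X,Y)$ can be computed from the data of the atoms of $X$ and $Y$, and that it is positive only if $d_F(X,Y)\ge1-2\alpha$. Then the calls can be simulated by $O(T)$ rounds of message passing along $F$, with messages of unbounded length.*

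*Proof.* By Lemma 3(a), every merge has $F$-density at least $(1-2\alpha)/(1+\beta)\ge1-3\alpha\ge0.97$. Say that an atom *covers* itself and its $F$-neighbors.

Draw two atoms of a cluster $X$ independently, with probabilities proportional to size. If they differ, exactly one merge united them. Conditioned on that merge, they are adjacent with probability at least $0.97$. Hence some atom of $X$ covers atoms of $X$ of total share at least $0.97$. Let the *leader* of $X$ be such an atom with the smallest identifier. The leader stores the data of all atoms of $X$ and the merges that formed $X$.

If $\varphi(X,Y)>0$, there is an edge between the parts of $X$ and $Y$ covered by their leaders. Otherwise we would have $1-d_F(X,Y)\ge0.97^2$. So the two leaders are within distance 3. A step can therefore be carried out by a constant number of exchanges between leaders within distance 3, with each cluster using fresh random words of its leader.

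The leader of a center covers a share of at least $0.97/3$ of the new cluster, and the new leader covers a share of at least $0.97$. These two parts intersect, so the stored information moves by distance at most 2. ∎

### 3.2 Random Pairing of Groups

Let $\Gamma$ be a graph on atoms, and define
$$\varphi(X,Y)=\big(d_\Gamma(X,Y)-1+\beta\big)_+/\beta .\tag{2}$$
On atoms, $\varphi$ is the indicator function of the edges. We always have $\varphi\le d_\Gamma$, and every $\Gamma$-tight pair has $\varphi>1/2$. By Lemma 1(c), the value of $\varphi$ after any merges is at most the average of its earlier values. Set
$$\gamma=\kappa/404,\qquad T=\lceil(4/\gamma)\ln K\rceil,$$
so that $2^T=K^{O(1)}$.

> **Algorithm 2: Pairing$(\Gamma,k)$**, where $k=2^b$
> 1. Independently give each atom $u$ a uniform label $h(u)\in\mathbb F_2^b$. Let $U_0=\{0\}$.
> 2. For $i=1,\dots,T$:
>    - Draw a uniform $z_i\in\mathbb F_2^b$. A pair of clusters is *visible* if the labels of their atoms differ by elements of $z_i+U_{i-1}$.
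>    - Run Step on the function that equals $\varphi$ on visible pairs and $0$ on all other pairs.
>    - Let $U_i$ be the span of $U_{i-1}$ and $z_i$.

By induction, after step $i$ the labels within any cluster lie in one coset of $U_i$. We call this coset the *group* of the cluster. In particular, visibility is well defined.

**Lemma 5.** *Suppose that $\Gamma$ has a vertex cover of $\nu$ atoms, and that the sizes of adjacent atoms differ by a factor of at most $K^5$. Then all merges of* Pairing$(\Gamma,k)$ *are $\Gamma$-dense, and at the end*
$$\mathbb E\|\varphi\|=O\big(|\Gamma|/K+\nu K^6(k-1)\big).$$

*Proof.* By Lemma 3(a), every merge has density at least $(1-\beta)/(1+\beta)\ge1-\alpha$.

Consider a moment between steps. Let $q$ be the number of groups, including empty ones, and let $\mathbb E_g$ denote the mean over groups. For a cluster $X$ define
$$a_X(g)=q\sum_{Y\text{ in group }g}\varphi(X,Y),\qquad e_X(g)=(a_X(g)-k)_+,\qquad N_X=\big(\mathbb E_g\,e_X(g)^2\big)^{1/2}.$$
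Thus $\mathbb E_g\,a_X(g)=\deg_\varphi(X)$. Our two potentials are $\Phi=\|\varphi\|$ and $\Psi=\sum_XN_X$. Primes denote values after the next step, and expectations involving them are conditioned on the past.

**Initial values.** At the start, $\Phi=|\Gamma|$. Let $c_g$ be the number of neighbors of an atom $u$ in group $g$. Since $(c_g-1)_+^2\le c_g(c_g-1)$,
$$\mathbb E N_u^2\le k\sum_g\mathbb E[c_g(c_g-1)]\le\deg_\Gamma(u)^2.$$
So initially $\mathbb E\Psi\le2|\Gamma|$.

**Pairing reduces concentration.** We claim that
$$\mathbb E\Psi'\le\Psi/\sqrt2+\sqrt2\,\Phi.\tag{3}$$
Let $z$ be the next random vector. First unite the groups, leaving the clusters unchanged. This replaces $a_X(g)$ by $\frac12(a_X(g)+a_X(g+z))$, and the formula also holds when $g+z=g$. By convexity, the new value of $e_X(g)$ is at most $\frac12(e_X(g)+e_X(g+z))$. As $g+z$ is uniform, the expected new value of $N_X^2$ is at most
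$$\tfrac12N_X^2+\tfrac12\big(\mathbb E_g\,e_X(g)\big)^2\le\tfrac12\big(N_X+\deg_\varphi(X)\big)^2 .$$
Taking square roots and summing over $X$ gives the right side of (3).

Now perform the merges, all of which stay inside the united groups. A resulting cluster $X'$ satisfies $a_{X'}\le\sum_{X\subseteq X'}\sigma_Xa_X$ pointwise. Since $N$ is a monotone convex function of $a$, we get $N_{X'}\le\sum_{X\subseteq X'}N_X$. This proves (3).

**Low concentration gives progress.** A pair $Y\prec B$ with groups $g_Y,g_B$ is visible with probability $1/q$. When it is visible, the clusters visible to $Y$ are those in $g_B$, and the clusters visible to $B$ are those in $g_Y$. Lemma 3(b) with $\psi=\varphi$ therefore gives
$$\mathbb E[\Phi-\Phi']\ge\kappa\sum_{Y\prec B,\ \varphi(Y,B)>0}\varphi(Y,B)\,\frac{\ell_\varphi(Y,B)}{a_Y(g_B)+\frac{|Y|}{|B|}a_B(g_Y)} .\tag{4}$$
We set aside two kinds of pairs.

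Call a group $g$ *crowded for $X$* if $a_X(g)>\max\{2k,\,400\deg_\varphi(X)\}$. At most a $1/400$ fraction of the groups are crowded for $X$, and on those groups $a_X\le2e_X$. By Cauchy–Schwarz,
$$\mathbb E_g\big[a_X(g)\,\mathbf 1_{g\text{ crowded for }X}\big]\le N_X/10 .$$
Call a pair *crowded* if the group of one of its clusters is crowded for the other. The crowded pairs have total $\varphi$-value at most $\Psi/10$.

Call a pair *faint* if $k>1$ and $\ell_\varphi(Y,B)<k$. We bound the total $\varphi$-value of the faint pairs in two cases.

- Suppose that $|B|>K^6|Y|$. An edge $uv$ with $u\subseteq Y$ and $v\subseteq B$ has $|v|\le K^5|Y|<|B|/K$, so it adds less than $1/K$ to $d_\Gamma(Y,B)$. Such pairs contribute at most $|\Gamma|/K$ in total.
- Otherwise, both clusters have $\deg_\varphi<K^6k$. If $\varphi(Y,B)>0$, one of them contains an atom of the vertex cover. Such pairs contribute at most $\nu K^6k\le2\nu K^6(k-1)$ in total.

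So the faint pairs always contribute at most $R=|\Gamma|/K+2\nu K^6(k-1)$.

Consider a pair that is neither crowded nor faint. If $k>1$, its denominator in (4) is at most $4k+400\,\ell_\varphi(Y,B)\le404\,\ell_\varphi(Y,B)$. If $k=1$, the denominator equals $\ell_\varphi(Y,B)$. Hence
$$\mathbb E\Phi'\le\Phi-\gamma\,(\Phi-\Psi/10-R).\tag{5}$$

**Combining the potentials.** Let $Z=\Phi+\frac\gamma2\Psi$. By (3) and (5),
$$\mathbb EZ'\le\Big(1-\gamma+\frac\gamma{\sqrt2}\Big)\Phi+\Big(\frac15+\frac1{\sqrt2}\Big)\frac\gamma2\Psi+\gamma R\le\Big(1-\frac\gamma4\Big)Z+\gamma R .$$
Initially $\mathbb EZ\le2|\Gamma|$. After $T$ steps, $\mathbb E\Phi\le\mathbb EZ\le2|\Gamma|/K+4R$. ∎

A value of $k$ that makes the groups sparse suits only one range of degrees. We can still handle many ranges at once if they are well separated. Let $Q=2^TK^7$, which is a power of two and is $K^{O(1)}$.

**Lemma 6.** *Let $(\Gamma_j)_{j\in J}$ be graphs on the same atoms, where the indices $j\ge0$ are congruent modulo 3 and satisfy $Q^j\le n$. Suppose that:*

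1. *the sizes of adjacent atoms differ by a factor of at most $K^5$;*
2. *$\Gamma_j$ has maximum degree at most $KQ^{j+1}$;*
3. *$\sum_j|\Gamma_j|\le M$, and $\Gamma_j$ has a vertex cover of $\nu_j$ atoms, where $\sum_j\nu_jQ^j\le2M$.*

*Then a fast procedure performs merges, each of which is $\Gamma_j$-dense for some $j$. Afterwards, the expected number of $\Gamma_j$-tight pairs, summed over $j$, is $O(M/K)$.*

*Proof.* Let $k_j=\max\{1,Q^{j-1}\}$. Independently for each $j$, draw the labels and all $T$ random vectors for a run of Pairing with parameter $k_j$. Let $F_j$ consist of the edges of $\Gamma_j$ whose endpoints' labels lie in the same coset of that run's final subspace $U_T$. An atom is *claimed by $j$* if it has an edge in $F_j$.

Obtain $\Gamma'_j$ from $\Gamma_j$ by deleting all edges at atoms claimed by indices larger than $j$. Then run Pairing$(\Gamma_j',k_j)$ for all $j$ in parallel. Run $j$ merges only atoms claimed by $j$ and by no larger index, so the runs affect disjoint sets of atoms. Every $\Gamma_j'$-dense merge is also $\Gamma_j$-dense.

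**Tight pairs.** An edge of $\Gamma_j$ is in $F_j$ with probability at most $2^T/k_j$. For $j\ge3$, an atom has at most $2KQ^{j-2}$ edges in the graphs of smaller index. So the expected number of edges deleted because of $j$ is at most
$$\frac{2|\Gamma_j|\,2^T}{Q^{j-1}}\cdot2KQ^{j-2}\le\frac{|\Gamma_j|}{K}.$$

The graph $\Gamma_j'$ is independent of the randomness of run $j$, so Lemma 5 applies to it. The function (2) for $\Gamma_j'$ therefore has expected total $O((|\Gamma_j|+\nu_jQ^j)/K)$ after run $j$. The merges of the other runs cannot increase this total. Finally, a $\Gamma_j$-tight pair either contains a deleted edge of $\Gamma_j$ or is $\Gamma_j'$-tight. Summing over $j$ gives $O(M/K)$.

**Implementation.** Given the random vectors and the label of an atom, its edges belong to $F_j$ independently. Its expected degree in $F_j$ is at most $2^TKQ^2$, so whp all degrees are $K^{O(1)}$. If this bound fails we perform no merges, which has a negligible effect on the expectation.

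Every edge of $\Gamma_j'$ between two mutually visible clusters is in $F_j$. So Lemma 4 applies with $F=F_j\cap\Gamma_j'$, where each atom also stores its label and the $T$ vectors. By Lemma 2, the at most $2M$ non-isolated atoms collect their balls of radius $O(T)$, which have size $K^{O(\log K)}$. Each final leader then outputs the merges of its cluster. ∎

### 3.3 Clusters of Very Different Sizes

A large atom may have to absorb more small atoms than fit on one machine. It will therefore monitor its neighbors through a sample.

**Lemma 7.** *Suppose that $|\Gamma|\le M$ and that the sizes of adjacent atoms differ by a factor of at least $K$. Then a fast procedure performs $\Gamma$-dense merges, after which the expected number of $\Gamma$-tight pairs is $O(M/K)$.*

*Proof.* Let $\zeta=\alpha/40$ and $L=\log K$. For an atom $B$, let $I(B)$ be its set of smaller neighbors, and let $n_B=|I(B)|$. The definitions below concern atoms $B$ with $n_B>0$.

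We assign parents to atoms in steps $0,\dots,L-1$. An atom is *free* until it has a parent. For $0\le i\le L$, let $f_i(B)$ be the fraction of $I(B)$ that is free at time $i$, that is, after $i$ steps. Let $\hat f_i(B)$ be its estimate from $K^3$ fresh uniform samples. Call $B$ *open at time $i$* if
$$\sum_{l\le i}2^l\hat f_l(B)\le7 .$$
Call $B$ *full* if it is not open at time $L$. Every atom is open at time $0$.

In step $i$, each edge $YB$ with $Y\in I(B)$ is independently *lit* with probability
$$p_i(Y,B)=\min\Big\{1,\ \frac{2^i\zeta|B|}{n_B|Y|}\Big\}.$$
Each free $Y$ that has a lit edge to a larger open atom takes as its parent the one with the smallest identifier. An atom that has a parent can still receive children.

**Sizes of the children.** By Hoeffding's inequality, whp all estimates have error at most $1/K$. The sums defining openness then have error less than 2.

In step $i$, the free atoms of $I(B)$ with a lit edge to $B$ have expected total size at most $2^if_i(B)\zeta|B|$. Each has size at most $|B|/K$. By a Chernoff bound, whp their total size is at most twice this bound plus $O(|B|\log n/K)$. The sum of $2^if_i(B)$ over the steps in which $B$ is open is at most 9, and $L\log n/K=o(1)$. So whp
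$$\text{the children of every }B\text{ have total size at most }19\zeta|B|.\tag{6}$$

For a lower bound, consider a step $i$ in which $B$ is open. Condition on the past and on all coins of this step except those of the edges between $I(B)$ and $B$. Let $S$ be the set of free $Y\in I(B)$ that have $p_i(Y,B)<1$ and no lit edge to another larger open atom. Only atoms of $S$ can remain free in $I(B)$, so $f_{i+1}(B)\le|S|/n_B$, where $|S|$ is the number of atoms in $S$.

Every atom of $S$ whose edge to $B$ is lit becomes a child of $B$. These atoms have expected total size $2^i\zeta|B|\cdot|S|/n_B$. So whp $B$ gains children of total size at least
$$2^{i-1}f_{i+1}(B)\,\zeta|B|-O(|B|\log n/K).$$
If $B$ is full, the sum of $2^{i+1}f_{i+1}(B)$ over the steps in which it is open is at least $7-2-1=4$. Hence whp
$$\text{the children of every full }B\text{ have total size at least }\zeta|B|/2.\tag{7}$$
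If $B$ is not full, then $2^Lf_L(B)\le9$, so $f_L(B)\le9/K$.

**The merges.** The parent relation is a forest. Process the atoms in increasing order of size, merging each atom with the clusters of its children one by one. By (6) and induction, the subtree of $B$ has total size at most $|B|/(1-19\zeta)$. So the root of a cluster always has share at least $1-\alpha/2$. Each merge joins two clusters with adjacent roots, and thus has density at least $1-\alpha$.

**Tight pairs.** The two roots of a tight pair must be adjacent. Call them $Y$ and $B$, with $Y\in I(B)$. Being a root, $Y$ is still free. Hence at most $9M/K$ tight pairs have a root $B$ that is not full.

Suppose now that $B$ is full. The children of $B$ that are not adjacent to $Y$ have total size less than $\zeta|B|/4$. Otherwise the density of the pair would be at most $1-(1-\alpha)\zeta/4<1-\eta$. By (7), $Y$ is adjacent to children of total size at least $\zeta|B|/4$, and so to at least $\zeta K/4$ children. At most $4M/(\zeta K)$ pairs contain that many edges.

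**Implementation.** Draw all samples and coins in advance, and execute step $0$ directly. If $\sum_Bp_0(Y,B)$ exceeds a sufficiently large multiple of $\log n$, then whp $Y$ gets a parent in step $0$. Otherwise, since $p_i\le2^ip_0$, whp $Y$ has $O(K\log n)$ lit edges to larger atoms over all steps.

Form a directed graph with an arc from each $B$ to each of its samples, and from each $Y$ that is still free along each of its lit edges to larger atoms. The out-degrees are $K^{O(1)}$. The parent of an atom is determined by the data within $2L+1$ arcs of it, so Lemma 2 applies. The forest has depth at most $\log n$, and pointer jumping finds the roots in $O(\log\log n)$ rounds. We check the out-degree bound and (6) explicitly, and perform no merges if either fails. ∎

## 4 The RootHAC Algorithm

### 4.1 One Phase

We now return to the true similarities. A *phase* sharply reduces the number of pairs above a threshold, at the price of raising that threshold by $1/\log n$.

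**Lemma 8.** *Suppose that all similarities are at most 1, that $\theta\ge1-2\alpha$, and that at most $M$ pairs have similarity above $\theta$. Let $K$ be a power of two satisfying (1). In $O((\log\log n)^2)$ rounds and $O(m+n+MK^{C\log K})$ total memory, we can perform merges of similarity at least $1-3\alpha$, after which the expected number of pairs with similarity above $\theta+1/\log n$ is $O(M\log\log n/K)$.*

*Proof.* Call the initial clusters *base clusters*, and let $H$ be the graph of base pairs with $s>\theta$. We split the edges of $H$ into at most $\log n$ classes.

- The class $E_*$ holds the edges whose endpoints differ in size by a factor of at least $K^3$.
- Every other edge $uv$ belongs to the class $E_j$ with $Q^j\le\max\{\deg_H(u),\deg_H(v)\}<Q^{j+1}$.

The classes form four *batches*: one for each residue of $j$ modulo 3, and one for $E_*$. For each class we maintain a pair function $\omega_j$, initially the indicator function of the class. We also maintain a set of *discarded* pairs, initially empty.

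> **Algorithm 3: Phase$(\theta,K)$**
>
> Set $\lambda=1$. While $\lambda>1/\log^2n$:
> 1. For each of the four batches in turn:
>    - For each class $j$ in the batch, let $\Gamma_j$ be the graph on the current clusters formed by the pairs with $\omega_j>\lambda/2$.
>    - Apply Lemma 6 to these graphs, or Lemma 7 if the batch is $E_*$.
>    - Replace the functions $\omega_j$ of all classes by their averages.
>    - Discard every pair that contains a discarded pair, contains at least $K$ edges of $H$, or is tight for a graph of this batch.
>    - Set all $\omega_j$ to zero on discarded pairs and on pairs with $s\le\theta$.
> 2. Multiply $\lambda$ by $1-\eta/2$.

The following invariants hold before each batch.

- (I1) We have $\omega_j\le d_{E_j}$, where the density is taken over base clusters.
- (I2) A pair with some $\omega_j>0$ is not discarded and has $s>\theta$.
- (I3) Every pair that is not discarded has $s-\theta\le\sum_j\omega_j$.

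All three hold initially, and the updates clearly preserve (I1) and (I2). For (I3), a pair that is not discarded contains no discarded pair, so averaging preserves the inequality. Its values are then set to zero only if $s\le\theta$.

**The lemmas apply.** Note that $\lambda/2>1/K$. By (I1) and (I2), an edge $XY$ of $\Gamma_j$ has $E_j$-density above $1/K$ and contains fewer than $K$ edges of $H$. It therefore contains an edge $uv\in E_j$ with $\sigma_u\sigma_v\ge K^{-2}$. Both shares lie in $[K^{-2},1]$, so $|X|/|Y|$ is within a factor $K^2$ of $|u|/|v|$. Hence the size ratio is at least $K$ for the class $E_*$, and at most $K^5$ for the other classes.

Each edge of $\Gamma_j$ contains an edge of $E_j$, so $\sum_j|\Gamma_j|\le M$. For $j\ne*$ and any cluster $X$,
$$\sum_Y\omega_j(X,Y)\le\sum_{u\subseteq X}\sigma_u\deg_{E_j}(u)\le Q^{j+1},$$
so $\Gamma_j$ has maximum degree at most $KQ^{j+1}$. The clusters that contain a base cluster of $H$-degree in $[Q^j,Q^{j+1})$ form a vertex cover of $\Gamma_j$. The sizes $\nu_j$ of these covers satisfy $\sum_j\nu_jQ^j\le2M$.

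Thus all hypotheses of Lemmas 6 and 7 hold. By (I2), every merge has similarity at least $(1-\alpha)\theta\ge1-3\alpha$.

**Progress.** We claim that all $\omega_j$ are at most $\lambda$ at the start of each iteration. This holds for $\lambda=1$. Suppose it holds for the current $\lambda$. After the batch of class $j$, a pair that is not discarded has $\Gamma_j$-density at most $1-\eta$. Its value of $\omega_j$ is therefore at most
$$(1-\eta)\lambda+\eta\lambda/2=(1-\eta/2)\lambda .$$
Later updates do not increase the maximum, which proves the claim.

The loop ends after $O(\log\log n)$ iterations, with all $\omega_j\le1/\log^2n$. By (I3), only discarded pairs can then have $s>\theta+1/\log n$.

A discarded pair either contains at least $K$ edges of $H$, or contains a pair that was tight after some batch. There are at most $M/K$ pairs of the first kind. Distinct pairs of the second kind contain distinct tight pairs, and each of the $O(\log\log n)$ batches produces $O(M/K)$ tight pairs in expectation. This gives the stated bound.

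Each edge of $H$ accounts for at most one nonzero value $\omega_j(X,Y)$, and each discarded pair contains an edge of $H$. So the bookkeeping takes $O(M)$ memory and $O(1)$ rounds per batch. ∎

### 4.2 Computing the Dendrogram

> **Algorithm 4: RootHAC$(G,\epsilon,t)$**
>
> While the maximum similarity $W$ exceeds $t$, process one *scale*, measuring all similarities in units of $W$:
> 1. Set $\theta=1-2\alpha$. Run Step$((s-\theta)_+)$ for $O(\sqrt{\log n})$ steps, and add $1/\log n$ to $\theta$.
> 2. While the number $M$ of pairs with $s>\theta$ is positive:
>    - Let $x=\log(m/M)$ and $K=2^{\lfloor c\sqrt x\rfloor}$, for a small constant $c>0$.
>    - Run Phase$(\theta,K)$, and add $1/\log n$ to $\theta$.

We execute line 1, and each phase, in $\Theta(\log n)$ independent copies. We keep the copy with the fewest pairs above the new threshold. By Markov's inequality, whp this number is at most twice its expectation in a single copy.

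*Proof of Theorem 1.* **Correctness.** By Lemma 1(a), all similarities remain at most $W$ during a scale. By Lemmas 3(c) and 8, every merge has similarity at least $(1-3\alpha)W\ge W/(1+\epsilon)$. The similarity of a merge depends only on its two clusters, so merges made in parallel may be listed in any order consistent with the dendrogram. Hence all merges are $(1+\epsilon)$-approximate.

We show below that whp each scale ends with $\theta\le1-\alpha$. Each scale then makes at least one merge and lowers $W$ by a factor of at least $1-\alpha$. So there are at most $\min\{n,O(\log(2/t))\}$ scales, and a union bound covers all of them.

**General graphs.** At the start of a scale, $\|(s-\theta)_+\|\le m$. A pair above $\theta+1/\log n$ contributes at least $1/\log n$ to this total. By Lemma 3(c), after line 1 we have $M\le m2^{-\sqrt{\log n}}$ whp.

As long as $M\ge1$, we therefore have $\sqrt{\log n}\le x\le2\log n$. The lower bound gives $K\ge\log^3n$. For small enough $c$,
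$$K^{C\log K}\le2^{\delta x/2}\le\min\{n^\delta,\ m/M\}.$$
So (1) holds, and each copy of a phase uses $O(m+n)$ memory.

By Lemma 8, whp a phase divides $M$ by at least $\sqrt K$. This increases $x$ by $\Omega(\sqrt x)$, and hence increases $\sqrt x$ by $\Omega(1)$. So $M$ reaches zero after $O(\sqrt{\log n})$ phases. Over these phases, $\theta$ rises by $O(1/\sqrt{\log n})\le\alpha$. One scale thus takes $O(\sqrt{\log n}\,(\log\log n)^2)$ rounds.

**Small degrees.** In the original units, every merge has similarity at least $t/2$. We also have $s(X,Y)\le\Delta/\max\{|X|,|Y|\}$. So every cluster has size at most $4\Delta/t$, and has positive similarity to at most $D=\lceil4\Delta^2/t\rceil$ other clusters. If $\log D\le\sqrt{\log n}$, we modify the algorithm as follows.

Line 1 runs for $O(\log D\log\log n)$ steps. Whp this makes $x\ge C'\log D\log\log n$, for a constant $C'$ of our choice. Each phase is replaced by $T'=\lfloor c'x/\log D\rfloor$ successive calls of Step$((s-\theta)_+)$, for a small constant $c'>0$.

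Only the at most $2M$ clusters that belong to a pair above $\theta$ can take part in these calls. Let $F$ be the graph of positive similarities among these clusters. Since $s\le1$ in the current units, we have $d_F\ge s$, and Lemma 4 applies. For small enough $c'$, the balls have size $D^{O(T')}\le2^{\delta x/2}$. By Lemma 2, the phase takes $O(\log\log n)$ rounds and $O(m+n)$ memory per copy.

By Lemma 3(c), whp the new value of $M$ is at most
$$2M(1-\kappa)^{T'}\log n\le M(1-\kappa)^{T'/2},$$
where the inequality holds for large enough $C'$. So $x$ grows by a factor $1+\Omega(1/\log D)$ per phase, and there are $O(\log D\log\log n)$ phases. The threshold again rises by $o(1)$. One scale takes $O(\log D\,(\log\log n)^2)$ rounds, and $\log D=O(\log(2\Delta/t))$. ∎

## 5 Hardness of Further Improvements

Consider a bipartite graph whose edges are divided into levels $E_1,\dots,E_k$. A matching is *greedy* if, for every $j$, its edges in $E_j$ form a maximal matching of $E_j$ among the vertices not matched at earlier levels.

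**Theorem 2.** *Let $\epsilon\le1/5$. Finding a greedy matching in a $k$-level bipartite graph with $N$ vertices and $m$ edges reduces to finding a $(1+\epsilon)$-approximate merge sequence down to $t=(4/5)^{3k}$ in a graph with $2kN$ vertices and $m+O(kN)$ edges. The reduction takes $O(1)$ MPC rounds.*

*Proof.* Let $\rho=4/5$. Replace each vertex $v$ by a path $v_1,v_1',v_2,v_2',\dots,v_k,v_k'$ with weights
$$w(v_jv_j')=\rho^{3j-2},\qquad w(v_j'v_{j+1})=\rho^{3j-1}.$$
For each $uv\in E_j$, add the edge $u_jv_j$ with weight $\rho^{3j-3}$. The resulting graph has no triangles.

Call an edge *free* if both of its endpoints are singleton clusters. We claim that, while a free edge exists, every merge involving a singleton contracts a free edge of maximum weight. Assume this for all earlier merges, and let $p$ be the current maximum weight of a free edge. A lighter free edge cannot be contracted, since $(1+\epsilon)\rho<1$. It remains to rule out a merge of a singleton $y$ with a larger cluster.

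We first show that every edge at $y$ has weight at most $p/\rho^2$. If $y$ is the last vertex of its path, its only edge has the smallest weight in the graph, and we are done. Otherwise, let $e=yy^+$ be the next edge on its path. All other edges at $y^+$ are lighter than $e$. By the inductive assumption, $y^+$ cannot have been merged while $y$ is a singleton. So $e$ is free, and $w(e)\le p$. By construction, every edge at $y$ has weight at most $w(e)/\rho^2$.

Each larger cluster is a disjoint union of contracted free edges, and $y$ is adjacent to at most one endpoint of each. Its similarity to $y$ is therefore at most $p/(2\rho^2)<p/(1+\epsilon)$. This proves the claim.

No free edge remains at the end, since $t$ is below all weights. So the merges between two singletons form a maximal matching that is built in order of decreasing weight.

Suppose that $v_j$ is still unmatched once the edges of weight $\rho^{3j-3}$ have been processed. Then it is matched to $v_j'$, which leaves $v_{j+1}$ available for level $j+1$. Otherwise, $v_j'$ is matched to $v_{j+1}$. By induction, $v_j$ is available for level $j$ exactly when $v$ was not matched at an earlier level. The edges $uv\in E_j$ for which the singletons $u_j$ and $v_j$ are merged thus form a greedy matching. ∎

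For $k=1$, this problem is bipartite maximal matching, and $t$ is a constant. For $k=\Theta(\log N)$, the aspect ratio is polynomial. The fastest method we know in that case runs the algorithm of [14] once per level, which takes $\tilde O(\log^{3/2}N)$ rounds, as does Theorem 1.

With one edge per level, we obtain the lexicographically first maximal matching, which is CC-hard [20, 7]. So, for $\epsilon\le1/5$, an NC algorithm for the entire approximate dendrogram with unrestricted weights would imply $\mathsf{CC}\subseteq\mathsf{NC}$. This is evidence that polylogarithmic depth requires a threshold or a bound on the aspect ratio.

The *1-vs-2-cycle conjecture* (see [13]) states that distinguishing one cycle of length $n$ from two cycles of length $n/2$ takes $\Omega(\log n)$ rounds with strongly sublinear memory per machine and polynomial total memory.

**Theorem 3.** *Let $1/n\le t\le1/4$. Suppose that an MPC algorithm with these memory bounds computes, whp and in $R\ge1$ rounds, a $(1+\epsilon)$-approximate merge sequence down to $t$ on unit-weight graphs of maximum degree 2. Under the 1-vs-2-cycle conjecture, $R=\Omega(\log(1/t))$.*

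*Proof.* On a cycle, every cluster is an arc. At the end, consecutive arcs $X,Y$ satisfy $1/(|X||Y|)\le t$, so $|X|+|Y|\ge2/\sqrt t$. A cycle of length $l$ is therefore left with either one cluster or at most $l\sqrt t$ clusters.

Contract the clusters, reset all sizes and weights to 1, pad the graph to $n$ vertices with isolated vertices, and repeat. After $O(\log n/\log(1/t))$ repetitions, each cycle has become a single vertex. This counts the cycles in $O(R\log n/\log(1/t))$ rounds. ∎

## 6 Conclusion

With strongly sublinear memory per machine, one scale of approximate average-linkage HAC can be computed within $\mathrm{poly}(\log\log n)$ factors of the best known round bound for maximal matching. For $t\ge1/\mathrm{polylog}\,n$, this gives the approximation guarantee of TeraHAC in provably sublogarithmically many rounds on every graph.

The constants in our analysis are large, and we have not implemented the algorithm. It would be interesting to see whether random pairing of parts is useful as a partitioning method in TeraHAC. Two theoretical questions also remain: whether one scale reduces to maximal matching as a black box, and whether $\log n$ scales can be processed faster together than one after another.

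## References

[1] A. Andoni, Z. Song, C. Stein, Z. Wang, P. Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.

[2] M. Bateni, S. Behnezhad, M. Derakhshan, M. Hajiaghayi, R. Kiveris, S. Lattanzi, V. Mirrokni. Affinity clustering: Hierarchical clustering at scale. NeurIPS 2017.

[3] M. Bateni, L. Dhulipala, K. Gowda, D. E. Hershkowitz, R. Jayaram, J. Łącki. It's hard to HAC with average linkage! arXiv:2404.14730, 2024.

[4] M. Bateni, L. Dhulipala, W. Fletcher, K. Gowda, D. E. Hershkowitz, R. Jayaram, J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

[5] S. Behnezhad, M. Hajiaghayi, D. Harris. Exponentially faster massively parallel maximal matching. FOCS 2019.

[6] V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. ICML 2021.

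[7] S. Cook, Y. Filmus, D. T. M. Lê. The complexity of the comparator circuit value problem. ACM Transactions on Computation Theory, 2014.

[8] A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, P. Sankowski. Round compression for parallel matching algorithms. STOC 2018.

[9] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, J. Shi. Hierarchical agglomerative graph clustering in nearly-linear time. ICML 2021.

[10] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. NeurIPS 2022.

[11] L. Dhulipala, J. Lee, J. Łącki, V. Mirrokni. TeraHAC: Hierarchical agglomerative clustering of trillion-edge graphs. arXiv:2308.03578, 2023.

[12] M. Ghaffari, C. Grunau. Density-dependent graph orientation and coloring in scalable MPC. arXiv:2603.10639, 2026.

[13] M. Ghaffari, F. Kuhn, J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. FOCS 2019.

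[14] M. Ghaffari, J. Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. SODA 2019.

[15] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.

[16] A. Israeli, A. Itai. A fast and simple randomized parallel algorithm for maximal matching. Information Processing Letters, 1986.

[17] H. Karloff, S. Suri, S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.

[18] J. Łącki, S. Mitrović, S. Ramachandran, W.-H. Sheu. Faster MPC algorithms for approximate allocation in uniformly sparse graphs. arXiv:2506.04524, 2025.

[19] C. Lenzen, R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. PODC 2010.

[20] E. Mayr, A. Subramanian. The complexity of circuit value and network stability. Journal of Computer and System Sciences, 1992.

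[21] N. Monath et al. Scalable hierarchical agglomerative clustering. KDD 2021.

[22] K. Onak. Round compression for parallel graph algorithms in strongly sublinear space. arXiv:1807.08745, 2018.

[23] B. Sumengen et al. Scaling hierarchical agglomerative clustering to billion-sized datasets. arXiv:2105.11653, 2021.
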